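\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\s}{\sigma}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Exponential memory with arbitrary patterns]{On the fixed points and the convergence time of the exponential Hopfield model with arbitrary patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Associative memory, Hopfield model, spurious states, update order, entropy inequalities}

\begin{abstract}
Demircigil, Heusel, L\"owe, Upgang and Vermet \cite{DHLUV} showed that an exponential interaction function lets a network of $N$ neurons store exponentially many random patterns. We study the same network when its $M$ patterns are arbitrary. We prove that it has at most $N^{O(\log M)}$ fixed points, and we determine the logarithm of their maximal number asymptotically for every superpolynomial $M$. The answer is the curve in Mrs.\ Gerber's Lemma. If the neurons are updated in random order, a fixed point is reached from any configuration in expected time $N^{O(\log M)}$, and no order does better in general. If they are updated in a fixed cyclic order, polynomially many patterns can keep the dynamics running for time $2^{cN}$.
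\end{abstract}

\maketitle

\section{Introduction}

An associative memory stores patterns $\xi^1,\dots,\xi^M\in\{-1,+1\}^N$ and tries to recover them by running a dynamics on $N$ binary neurons until it stops. The model of Hopfield \cite{Hopfield} holds of the order of $N/\log N$ random patterns without error \cite{MPRV}. Krotov and Hopfield \cite{KH} proposed the more general update rule
\begin{equation}\label{dyn}
T_i(\s)=\sgn\Bigl[\sum_{\mu=1}^M\Bigl(F\bigl(\xi_i^\mu+\sum_{j\ne i}\xi_j^\mu\s_j\bigr)-F\bigl(-\xi_i^\mu+\sum_{j\ne i}\xi_j^\mu\s_j\bigr)\Bigr)\Bigr].
\end{equation}
For $F(x)=e^x$, Demircigil et al.\ \cite{DHLUV} proved that $e^{\alpha N}$ independent uniform patterns are all stable with high probability if $\alpha<\frac12\log2$, and that a positive fraction of random errors is corrected as well.

We take $F(x)=e^{\lambda x}$ with a fixed $\lambda>0$ and put
$$
q=e^{-2\lambda},\qquad p=\frac q{1+q},\qquad Z(\s)=\sum_{\mu=1}^M q^{d(\s,\xi^\mu)},
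$$
where $d$ is the Hamming distance. Let $\s^{(i)}$ be $\s$ with neuron $i$ flipped. Under \eqref{dyn}, an update of neuron $i$ flips it if $Z(\s^{(i)})>Z(\s)$. We then call the neuron unstable, and otherwise we leave it unchanged. A fixed point is a configuration without unstable neurons. It is strict if $Z(\s^{(i)})<Z(\s)$ for all $i$.

The network makes sense for every list of patterns, and \cite{DHLUV} allows the neurons to be updated either at random or in a prescribed order. This suggests the following questions. How many configurations can $M$ arbitrary patterns make stable? How long can the dynamics take to find one? And does the order of the updates matter?

Later work on exponential interactions mostly assumes random or well separated patterns. See \cite{Ramsauer,LM} for continuous neurons, and \cite{Gayrard} for spurious mixtures of random patterns. In the two-layer implementation each pattern is a hidden neuron, and the capacity is regarded as linear in their number \cite{KKL}. For the classical model, suitable patterns create a number of spurious states that is exponential in $M$ \cite{BR}. Symmetric threshold networks with large weights can have exponentially long transients \cite{GO,HL}. Closest to our first question is a problem of Mont\'ufar and Morton \cite[Section 3.3]{MM}, who ask how many product distributions must be mixed to obtain a given number of modes on the cube. They solve it for ``strong'' modes, which outweigh all their neighbours together, and they show that ordinary modes can outnumber the components. Up to a constant, $Z$ is such a mixture, namely the kernel estimate of \cite{AA}. We are not aware of earlier non-trivial bounds, valid for all patterns, on the number of its modes or on the running time of \eqref{dyn}.

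Let $h(a)=-a\log a-(1-a)\log(1-a)$ and $a*b=a(1-b)+b(1-a)$. The function
$$
g(\rho)=h(p*\rho)-h(p),\qquad 0\le\rho\le\tfrac12,
$$
is strictly increasing. Define
\begin{equation}\label{defB}
B(N,M)=Nh(\rho),\qquad\text{where } Ng(\rho)=\min\{\log M,\,Ng(\tfrac12)\}.
\end{equation}
Since $g$ is concave with $g(0)=0$ and $g'(0)=2\lambda\tanh\lambda$, we have
\begin{equation}\label{order}
B(N,M)\asymp\log M\cdot\log\frac{2N}{\log M}\qquad\text{for }2\le M\le2^N,
\end{equation}
and
$$
B(N,M)\sim\frac{\log M\cdot\log(N/\log M)}{2\lambda\tanh\lambda}\qquad\text{if }\log M=o(N).
$$
Here and below, implied constants and the positive constants $c,C$ depend only on $\lambda$ unless stated otherwise, and they may change from line to line.

\begin{theorem}\label{thm:count}
\begin{enumerate}
\item For all $N$ and $M$, every family of $M$ patterns has at most $e^{B(N,M)}$ fixed points.
\item For every $\eps\in(0,1)$ there is $C_\eps$ such that, for $N\ge C_\eps$ and $M\ge N^{C_\eps}$, some family of at most $M$ distinct patterns has at least $e^{(1-\eps)B(N,M)}$ strict fixed points.
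\end{enumerate}
\end{theorem}

\begin{rem}
Polynomially many patterns thus give at most $N^{O(\log N)}$ fixed points, and this order is attained. For $M=e^{\alpha N}$ the maximal number is $e^{Nh(\rho)+o(N)}$ with $g(\rho)=\alpha$, up to
$$
\alpha=g(\tfrac12)=\lambda\tanh\lambda-\log\cosh\lambda,
$$
where it reaches $2^{N-o(N)}$. For $\lambda=1$ this value is $0.3278\ldots$, which is below $\frac12\log2$. The proof of part (1) allows arbitrary positive weights on the patterns. The theorem therefore also answers the question of \cite{MM} asymptotically for mixtures of binary product distributions with a common error probability $p$.
\end{rem}

The same quantity governs the running time.

\begin{theorem}\label{thm:time}
\begin{enumerate}
\item Let $N\ge2$, and choose the updated neurons independently and uniformly at random. For every family of $M$ patterns and every initial configuration, the expected number of updates until a fixed point is reached is at most $N^Ce^{B(N,M)}$.
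\item For $N\ge C$ and $M\ge N^C$ there are a family of at most $M$ distinct patterns and an initial configuration from which every update order needs at least $e^{cB(N,M)}$ flips to reach a fixed point.
\end{enumerate}
\end{theorem}

We do not determine the best constant $c$ in part (2). One might expect part (1) to hold also for the cyclic order $1,\dots,N,1,\dots,N,\dots$, which visits every neuron once in each sweep. It does not.

\begin{theorem}\label{thm:cyclic}
For $N\ge C$ there are a family of at most $CN^6$ distinct patterns and an initial configuration from which the cyclic order needs at least $2^{cN}$ sweeps to reach a fixed point.
\end{theorem}

\begin{rem}
On the same network and from the same configuration, the random order stops after $N^{O(\log N)}$ updates on average. For $F(x)=x^n$, by contrast, every order stops after at most $2MN^n$ flips, because the energy is an integer of modulus at most $MN^n$. So the gap between the two orders is a feature of the passage from polynomials to the exponential.
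\end{rem}

\begin{rem}
The upper bounds depend on the omission of $j=i$ in \eqref{dyn}. The earlier rule $\s\mapsto\sgn(\sum_\mu\xi^\mu e^{\lambda\langle\xi^\mu,\s\rangle})$ of Chiueh and Goodman \cite{CG} keeps this term. Let $N=4^k$, and store the $N$ rows of the Sylvester--Hadamard matrix $W$ together with their negatives. If $W\s\in\{\pm\sqrt N\}^N$, the sum in their rule equals $2\sqrt N\sinh(\lambda\sqrt N)\,\s$, so $\s$ is fixed. There are at least $2^{\sqrt N}$ such $\s$, the bent functions \cite{Rothaus}. With these $2N$ patterns, \eqref{dyn} has only $N^{O(\log N)}$ fixed points.
\end{rem}

Several of our tools are borrowed. The upper bounds use an entropy inequality of Wyner and Ziv \cite{WZ}, in the manner of the image size estimates of \cite{AGK}. Once \eqref{flip} below is noticed, a quasi-polynomial count without the sharp constant could also be obtained by the sampling argument of \cite{LMM}. The lower bounds use the truncation of likelihood ratios from importance sampling \cite{CD}, universal hashing \cite{CW}, and induced paths of snake-in-the-box type \cite{Kautz}. The three theorems are proved in the next section.

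\section{Proofs}

We begin with the two upper bounds. For a configuration $\s$, let $P_\s(\mu)=q^{d(\s,\xi^\mu)}/Z(\s)$, and let $u_i(\s)=P_\s(\xi_i^\mu\ne\s_i)$ be the share of the patterns that disagree with $\s$ at neuron $i$. Then
\begin{equation}\label{flip}
\frac{Z(\s^{(i)})}{Z(\s)}=q(1-u_i(\s))+q^{-1}u_i(\s)=1+(q^{-1}-q)(u_i(\s)-p).
\end{equation}
So at a fixed point a pattern drawn from $P_\s$ reproduces each bit of $\s$ with error probability at most $p<\frac12$.

Mrs.\ Gerber's Lemma \cite{WZ} states that for $0\le p'\le\frac12$ the function $a\mapsto h(p'*h^{-1}(a))$ is convex on $[0,\log2]$, where $h^{-1}$ takes values in $[0,\frac12]$. In particular
\begin{equation}\label{psi}
B(N,M)=N\psi\Bigl(\frac{\log M}N\Bigr)
\end{equation}
for a concave nondecreasing function $\psi$ with $\psi(0)=0$. Write $g_{p'}(\rho)=h(p'*\rho)-h(p')$.

\begin{lemma}\label{lem:gerber}
Let $0<p'<\frac12$, and let $A$ be a nonempty set of configurations with $u_i(\s)\le p'$ for all $\s\in A$ and all $i$. If $\log|A|=Nh(\rho)$ with $\rho\le\frac12$, then $Ng_{p'}(\rho)\le\log M$.
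\end{lemma}

\begin{proof}
Draw $\s$ uniformly from $A$ and then $\mu$ from $P_\s$. Write $\mathbf I$ for mutual information. The chain rule and the data processing inequality give
\begin{equation}\label{chain}
\log M\ge\mathbf I(\s;\mu)=\sum_{i=1}^N\mathbf I(\s_i;\mu\mid\s_{<i})\ge\sum_{i=1}^N\mathbf I(\s_i;\xi_i^\mu\mid\s_{<i}).
\end{equation}
Condition on a value of $\s_{<i}$, and let $H_i$ be the entropy of $\s_i$ under this condition. We claim that the conditional information is at least $g_{p'}(h^{-1}(H_i))$. This is trivial if $H_i=0$. Otherwise let $e_\pm\le p'$ be the probability that $\xi_i^\mu\ne\s_i$ given $\s_i=\pm1$, and put
$$
\gamma=\frac{1-2p'}{1-e_+-e_-}\in(0,1].
$$
Generate a further sign that equals $+1$ with probability $1-p'+\gamma e_+$ if $\xi_i^\mu=+1$, and with probability $p'-\gamma e_-$ if $\xi_i^\mu=-1$. For either value of $\s_i$, this sign differs from $\s_i$ with probability exactly $p'$. Its information about $\s_i$ is therefore $g_{p'}(h^{-1}(H_i))$, and data processing proves the claim.

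Finally $\sum_i\E H_i=\log|A|$. By the convexity of $g_{p'}\circ h^{-1}$, the right side of \eqref{chain} is at least $Ng_{p'}(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}(1) and Theorem \ref{thm:time}(1)]
By \eqref{flip}, Lemma \ref{lem:gerber} applies with $p'=p$ to the set of fixed points. This is Theorem \ref{thm:count}(1).

Now take $p'=p+(\frac12-p)/(2N)$, and let $A$ be the set of all $\s$ with $\max_iu_i(\s)\le p'$. As $h$ is Lipschitz on $[p,\frac12]$, we have $g_{p'}\ge g-C/N$. The lemma, \eqref{psi} and the subadditivity of $\psi$ yield
$$
\log|A|\le N\psi\Bigl(\frac{\log M+C}N\Bigr)\le B(N,M)+C\log N.
$$
A configuration that is not fixed is left with probability at least $1/N$ at each update, and it is never revisited. So before it stops, the dynamics spends on average at most $N|A|$ updates in $A$.

Outside $A$, by \eqref{flip}, some flip increases $\log Z$ by at least $c/N$. Each update made there thus increases $\log Z$ by at least $c/N^2$ in conditional expectation. But $\log Z$ never decreases, and $Mq^N\le Z\le M$. The expected number of updates outside $A$ is therefore at most $CN^3$.
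\end{proof}

For the lower bounds we identify configurations and patterns with their sets of neurons in state $-1$. It is convenient to allow weights at first. A \emph{weighted network} is a non-zero function
$$
Z(S)=\sum_xc_xq^{|S\triangle x|},\qquad c_x\ge0,
$$
and its \emph{size} is the number of non-zero weights. A single flip changes $Z$ by a factor in $[q,q^{-1}]$. The first of the next two lemmas produces weighted networks, and the second removes the weights.

\begin{lemma}\label{lem:basis}
On $k$ neurons the matrix $(q^{|S\triangle x|})_{S,x}$ has smallest eigenvalue $(1-q)^k$. Every function $G$ has a unique expansion $G(S)=\sum_xc_xq^{|S\triangle x|}$, and $\max|c_x|\le(1-q)^{-k}\max|G|$. If $\max|G-1|<(\frac{1-q}{1+q})^k$, all $c_x$ are positive.
\end{lemma}

\begin{proof}
The matrix is the $k$-th tensor power of $\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)$. The latter has eigenvalues $1\pm q$, and its inverse has absolute row sums $(1-q)^{-1}$. The function $G=1$ has all coefficients equal to $(1+q)^{-k}$.
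\end{proof}

\begin{lemma}\label{lem:weights}
Let $Z$ be a weighted network of size $m$ on $n$ neurons, let $R$ be the largest ratio of two non-zero weights, and let $L\ge1$ be an integer. One can add at most $CL$ neurons and find at most $CLm$ distinct, unweighted patterns with the following property. Whenever all new neurons are $+1$, flipping any of them strictly decreases the function of the new family, and a constant multiple $Z'$ of this function satisfies
$$
\bigl(1-q^L\min\{R,p^{-n}\}\bigr)Z\le Z'\le Z.
$$
\end{lemma}

\begin{proof}
Assume $\max c_x=1$. Greedy expansion gives integers $0\le a_{x,l}\le q^{-1}$ such that $c_x'=\sum_{l=1}^{L+1}a_{x,l}q^{l-1}$ lies in $[c_x-q^L,c_x]$. Fix an integer $J>1/p$. For $1\le j\le J$ and $1\le a\le q^{-1}$, add a group $U_{j,a}$ of $L+1$ new neurons. For all $x,l,j$ and all $a\le a_{x,l}$, store the union of $x$ with the first $l$ neurons of $U_{j,a}$. These patterns are distinct.

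If the new neurons are $+1$, the function of this family is $Jq\sum_xc_x'q^{|S\triangle x|}$. By the symmetry in $j$, each new neuron $i$ has $u_i\le1/J<p$, so \eqref{flip} gives the first assertion. For the second, note that $c_x'\ge(1-q^LR)c_x$. Moreover $Z-Z'\le q^L(1+q)^n$, while $Z\ge q^n$.
\end{proof}

In particular, $L=O(n)$ suffices to preserve all comparisons between values of $Z$ whose ratio differs from $1$ by at least $e^{-O(n)}$. We may also add any number of idle neurons, on which all patterns are $+1$. In state $+1$ they have $u_i=0$.

\begin{proof}[Proof of Theorem \ref{thm:count}(2)]
We make half of a Hamming sphere stable. Let $n$ be large, let $1\le r\le n/2$, and put $\bar p=p*(r/n)$. For a set $S$ of neurons consider the probability measure
$$
K_S(x)=p^{|S\triangle x|}(1-p)^{n-|S\triangle x|}=(1-p)^nq^{|S\triangle x|}.
$$
Under $K_S$, the size $|x|$ has mean $n\bar p+(1-2p)(|S|-r)$ and variance $np(1-p)$. With $\varphi(x)=2-(|x|-n\bar p)^2/n^2\in[1,2]$ we therefore get
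\begin{equation}\label{bump}
z(S):=\sum_x\varphi(x)K_S(x)=2-\frac{p(1-p)}n-\frac{(1-2p)^2(|S|-r)^2}{n^2}.
\end{equation}
Every $S$ of size $r$ is a strict fixed point of this weighted network. We now thin it out.

Let $\nu(x)=\bar p^{|x|}(1-\bar p)^{n-|x|}$, and suppose $\bigl||S|-r\bigr|\le1$. Under $K_S$, the variable $\log(K_S/\nu)$ is a sum of $n$ independent terms and has mean $ng(r/n)+O(1)$. The terms of the neurons in $S$ are bounded by $C$, and the others by $Cr/n$, so their squared ranges add up to at most $Cr$. For a large constant $C_1$ put
$$
b=ng(r/n)+C_1\sqrt{r\log n},\qquad D=\bigl\{x:\bigl||x|-n\bar p\bigr|\le C_1\sqrt{n\log n}\bigr\}.
$$
Hoeffding's inequality gives $K_S(K_S>e^b\nu)\le n^{-8}$ and $K_S(D^c)\le n^{-8}$.

Put $m=n^{16}e^b$ and $\theta_x=\min\{1,m\nu(x)\}$. Let $\eta_x$ be independent Bernoulli variables with means $\theta_x$, and set
$$
Z(S)=\sum_{x\in D}\frac{\eta_x}{\theta_x}\varphi(x)K_S(x).
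$$
The terms with $K_S(x)>e^b\nu(x)$ are non-negative and have total mean at most $2n^{-8}$. The sum of the other terms has mean within $4n^{-8}$ of $z(S)$. Since $\theta_x^{-1}-1\le(m\nu(x))^{-1}$, its variance is at most $4e^b/m=4n^{-16}$. Hence $\E|Z(S)-z(S)|\le8n^{-8}$.

Call a set of size $r$ good if $|Z-z|\le n^{-3}$ at this set and at its $n$ neighbours. A given set fails to be good with probability $O(n^{-4})$, and the expected size of $Z$ is at most $m$. So in some outcome the size is at most $2m$ and at least half of the sets of size $r$ are good. By \eqref{bump}, a good set exceeds each of its neighbours by a factor $1+cn^{-2}$.

On $D$ the weights differ by a factor $R\le\exp(C\sqrt{n\log n})$. Lemma \ref{lem:weights} with $L=O(\sqrt{n\log n})$ now gives at most
\begin{equation}\label{size}
\exp\bigl(ng(r/n)+C\sqrt{r\log n}+C\log n\bigr)
\end{equation}
distinct patterns on at most $n+C\sqrt{n\log n}$ neurons, with at least $\frac12\binom nr$ strict fixed points.

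It remains to choose the parameters. Let $n=N-\lceil C\sqrt{N\log N}\rceil$, and fill up to $N$ with idle neurons. With $\rho$ from \eqref{defB}, put $a=Ng(\rho)\le\log M$. Define $\rho'$ by $g(\rho')=(1-\eps/2)g(\rho)$, and take $r=\lfloor\rho'n\rfloor$. Then $r\asymp a$, and $a/\log N$ is as large as we wish if $C_\eps$ is large. So \eqref{size} is at most $e^a\le M$. The concavity of $\psi$ gives $h(\rho')\ge(1-\eps/2)h(\rho)$, and $B(N,M)\ge ca$. Therefore
$$
\log\Bigl(\tfrac12\tbinom nr\Bigr)\ge nh(\rho')-C\log n\ge(1-\eps)B(N,M).\qedhere
$$
\end{proof}

A very long trajectory must consist mostly of flips that barely change $Z$, and random thinning is too imprecise for this. In the two remaining proofs we first make $Z$ exactly constant on a large set of configurations, and then tilt it slightly.

\begin{proof}[Proof of Theorem \ref{thm:time}(2)]
We use the following description of weighted networks. If a random vector $(Y_j)$ with entries in $\{q,q^{-1}\}$ takes at most $m$ values, then $S\mapsto\E\prod_{j\in S}Y_j$ is a weighted network of size at most $m$. Indeed, for $x=\{j:Y_j=q^{-1}\}$ we have
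\begin{equation}\label{prod}
\prod_{j\in S}Y_j=q^{|S\triangle x|-|x|}.
\end{equation}

\emph{Step 1: a register with a flat path.}
Let $n$ be a positive multiple of $4$. A register consists of neurons $1,\dots,n/2+2$. Its intervals of length two and three are $A_0,\dots,A_n$, where
$$
A_{2j}=\{j+1,j+2\},\qquad A_{2j+1}=\{j+1,j+2,j+3\}.
$$
Two of them differ by one flip exactly if their indices are consecutive. Any other set that is one flip away from some $A_t$ is called a side state.

Let $\zeta_j$ be independent fair signs. For small $\eta>0$ put
$$
V_j=1+\eta(\zeta_j+2\zeta_{j+1}+\zeta_{j+2}-\zeta_{j+3}),\qquad\beta=\frac{1+3\eta^2}{1+5\eta^2}.
$$
The covariance of $V_j$ and $V_{j+l}$ is $\eta^2J_l$, with $J_1=3$, $J_2=J_3=-1$ and $J_l=0$ for $l>3$. Given the signs, let $Y_j\in\{q,q^{-1}\}$ be independent with means $\beta V_j$. Only finitely many conditional probabilities occur. We can therefore write $Y_j=f(\omega_j,\dots,\omega_{j+3})$ with i.i.d.\ variables $\omega_j$ in a finite set that does not depend on $n$.

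Let $G(S)=\E\prod_{j\in S}Y_j=\beta^{|S|}\E\prod_{j\in S}V_j$. The centred third moments of the $V_j$ vanish, so for all $t$ we have exactly
$$
G(A_t)=G_0:=\beta^2(1+3\eta^2)=\beta^3(1+5\eta^2).
$$
Uniformly in $|S|\le4$,
$$
G(S)=1+\eta^2U(S)+O(\eta^4),\qquad U(S)=-2|S|+\sum_{i,j\in S,\ i<j}J_{j-i}.
$$
We have $U(A_t)=-1$. A side state is a singleton ($U=-2$), a set $\{j,j+2\}$ ($U=-5$), an interval of length four ($U=-2$), or some $A_t$ together with a non-adjacent neuron ($U\le-3$). So we can fix $\eta$ and $\kappa>0$, independent of $n$, such that $G\le(1-2\kappa)G_0$ on all side states.

\emph{Step 2: many registers with few patterns.}
For $1\le j\le n/2+5$ let
$$
H(j)=\bigl(j\bmod6,\ \Gamma\,\mathrm{bin}(j)\bigr)\in\Z_6\times\mathbb F_2^s.
$$
Here $\mathrm{bin}(j)$ is the vector of binary digits of $j$, and $\Gamma$ is a uniform $s\times\lceil\log_2(n+5)\rceil$ matrix over $\mathbb F_2$. In the definition of $Y$, replace $\omega_j$ by $\omega'_{H(j)}$, where $\omega'$ is an i.i.d.\ family with the same one-dimensional law, indexed by $\Z_6\times\mathbb F_2^s$. Let $G_H(S)$ be the resulting expectation of $\prod_{j\in S}Y_j$ given $H$.

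If $H$ is injective on $\bigcup_{j\in S}\{j,\dots,j+3\}$, then $G_H(S)=G(S)$. For $S=A_t$ this always holds, as at most six consecutive indices are involved. A side state involves at most ten indices, so injectivity fails with probability at most $45\cdot2^{-s}$, and in any case $G_H(S)\le q^{-4}$. We fix a constant $s$ so large that $\E G_H\le(1-\kappa)G_0$ on all side states.

Now take $r$ registers, with independent families $\omega'$ but the same $H$. This gives the weighted network
$$
Z_0(S^1,\dots,S^r)=G_0^{-r}\,\E\prod_{b=1}^rG_H(S^b)
$$
of size at most $n^Ce^{Cr}$. Call $(A_{t_1},\dots,A_{t_r})$ a grid state, and identify it with $t\in\{0,\dots,n\}^r$. Then $Z_0=1$ on all grid states, and $Z_0\le1-\kappa$ on all their neighbours that are not grid states.

\emph{Step 3: a long path in the grid.}
We define paths $P_b$ in $\{0,\dots,n\}^b$ from $(0,\dots,0)$ to $(n,\dots,n)$, starting with $P_1=(0,1,\dots,n)$. The path $P_{b+1}$ passes through the levels $l=t_{b+1}=0,1,\dots,n$ in turn. For $l\equiv0\pmod4$ it runs through $P_b$ forwards, and for $l\equiv2$ backwards. For $l\equiv1$ it visits only the last point of $P_b$, and for $l\equiv3$ only the first. By induction, two points of $P_b$ are neighbours in the grid only if they are consecutive, and the number $\ell_b$ of points satisfies $\ell_b+1=2(n/2+1)^b$.

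Let $\pi_b(t)\in\{1,\dots,\ell_b\}$ be the position of $t$ on $P_b$, and put $\pi_b=0$ off the path. On $P_{b+1}$, the function $\pi_{b+1}$ equals
$$
\tfrac l2(\ell_b+1)+\pi_b,\qquad\tfrac{l+2}2(\ell_b+1)-\pi_b,\qquad\tfrac{l+1}2(\ell_b+1)
$$
for $l\equiv0$, $l\equiv2$ and odd $l$, respectively. Let the type of $t_b$ record its residue modulo $4$ and whether it equals $0$ or $n$. The types determine whether $t$ lies on the path. By induction,
$$
\pi_r(t)=a_0+\sum_{b=1}^ra_bt_b,
$$
with coefficients of modulus at most $n^{Cr}$ that depend only on the types of $t_1,\dots,t_r$. Hence $\pi_r=\sum_{u=0}^n\pi^u$, where
$$
\pi^u(t)=a_0\mathbf 1_{\{u=0\}}+u\sum_{b=1}^ra_b\mathbf 1_{\{t_b=u\}}.
$$

\emph{Step 4: the tilt.}
Fix $u$, and give neuron $j$ of register $b$ the colour
$$
\bigl(b,\ j\bmod4,\ \mathbf 1_{A_0}(j),\ \mathbf 1_{A_n}(j),\ \mathbf 1_{A_u}(j)\bigr).
$$
There are $32r$ possible colours. The neurons of a grid state have distinct colours, and the set of these colours determines all types and the set $\{b:t_b=u\}$. So $\pi^u$ is a function of the colour set, which we extend by zero to all other sets of colours.

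For $\delta=n^{-Cr}$ with $C$ large, Lemma \ref{lem:basis} shows that $1+\delta\pi^u$ is a weighted network on the $32r$ colours, with weights $c_x$ say. Replace each set $x$ of colours by the set $\tilde x$ of all neurons with a colour in $x$, and give it the weight $c_xq^{|x|-|\tilde x|}$. By \eqref{prod}, this network of size at most $2^{32r}$ equals $1+\delta\pi^u$ on the grid states. Averaging over $u$, we get a weighted network $Z_1$ with
$$
Z_1=1+\frac{\delta\pi_r}{n+1}\in[1,2]
$$
on the grid states. On their neighbours $Z_1\le2/q$.

Put $Z=Z_0+\frac14\kappa qZ_1$. On the grid states $Z\ge1$, and $Z$ is an increasing affine function of $\pi_r$. On their other neighbours $Z\le1-\kappa/2$. So at each point of $P_r$ but the last, exactly one neuron is unstable, and its flip leads to the next point. All these comparisons hold with a relative gap of at least $n^{-Cr}$. By Lemma \ref{lem:weights} there are a constant $C_2\ge1$ and at most $n^{C_2}e^{C_2r}$ distinct patterns on at most $C_2rn$ neurons for which every order makes $\ell_r-1\ge(n/2)^r$ flips.

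We may assume $M\le2^N$, since $B(N,M)$ is constant beyond that. Take $r=\lfloor\log M/(16C_2)\rfloor$, let $n$ be the largest multiple of $4$ not exceeding $N/(C_2r)$, and add idle neurons. Then $8N/\log M\le n\le N$. The number of patterns is at most $N^{C_2}M^{1/16}\le M$. By \eqref{order}, the number of flips is at least $(4N/\log M)^r\ge e^{cB(N,M)}$.
\end{proof}

In the last construction many neurons are unstable at almost all times. A clock that advances with the sweep controls each of them at the only moment when it is updated.

\begin{proof}[Proof of Theorem \ref{thm:cyclic}]
We use $k=2n$ blocks of two neurons each and $m=Dk$ clock neurons, where $D$ is an even constant to be chosen. The clock states $W_t$, $t\in\Z_{2m}$, are
$$
W_t=\{1,\dots,t\},\qquad W_{m+t}=\{t+1,\dots,m\}\qquad(0\le t<m).
$$
Then $|W_s\triangle W_t|$ is the cyclic distance $\|s-t\|$ in $\Z_{2m}$. Let $\tau(t)\in\{0,\dots,m-1\}$ be the residue of $t$ modulo $m$, and let $b(t)=\lfloor\tau(t)/D\rfloor+1$.

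The neurons are ordered as follows. The clock neurons come in their natural order, and the two neurons of block $b$ are inserted after clock neuron $(b-\frac12)D$. As long as every update of a clock neuron is a flip, the clock runs through $W_0,W_1,\dots$, and block $b(t)$ is updated when $\tau(t)=(b(t)-\frac12)D$. We call these $t$ active.

A block is valid if it contains exactly one element, and it then encodes a bit. Let $\mathcal R$ be the set of configurations whose clock is in some state $W_t$ and whose blocks are all valid, except that block $b(t)$ is arbitrary if $t$ is active. Let $\mathcal P$ be the set of patterns $W_s\cup x$, where $x$ is a set of block neurons that meets at most four blocks. Then $|\mathcal P|\le Cn^5$.

\emph{Step 1: a flat network.}
We construct a weighted network $Z_0$, supported on $\mathcal P$ and with all weights on $\mathcal P$ at least $e^{-Cn}$, such that $Z_0=1$ on $\mathcal R$.

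First give all patterns in $\mathcal P$ the same weight. By symmetry, the resulting network $Z_*$ takes at most three values on $\mathcal R$, according to whether all blocks are valid, one is empty, or one is full. We normalise these values to be $1$, $z_0$ and $z_2$. Then $z_0,z_2\in[q,q^{-1}]$, and the common weight is at least $1/|\mathcal P|$.

Next let $f$ be the function on one block that equals $1$ on the valid states, $f_0$ on the empty state and $f_2$ on the full state. By Lemma \ref{lem:basis} it is a weighted network if $f_0$ and $f_2$ are close to $1$. For a set $S$ of block neurons, let $S_b$ be its part in block $b$. With $\Sigma=\sum_sq^{\|s\|}$, the formula
$$
Z_f(W_t\cup S)=\frac1\Sigma\sum_{s\in\Z_{2m}}q^{\|s-t\|}\,f(S_{b(s)})\,q^{|S\setminus S_{b(s)}|-(k-1)}
$$
gives the values of a weighted network supported on $\mathcal P$. Its three values on $\mathcal R$ are
$$
1,\qquad\theta f_0+(1-\theta)q^{-1},\qquad\theta f_2+(1-\theta)q,
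$$
where $\theta=\Sigma^{-1}\sum_{s:\,b(s)=b(t)}q^{\|s-t\|}$. This number is the same for all active $t$, and $1-\theta\le Cq^{D/2}$ with $C$ independent of $D$.

Put $Z_0=(1-\delta)Z_f+\delta Z_*$. The condition $Z_0=1$ on $\mathcal R$ amounts to one linear equation for $f_0$ and one for $f_2$. Their solutions tend to $1$ as $\delta\to0$ and $D\to\infty$, uniformly in $n$. We fix constants $\delta>0$ and $D$ for which $f$ is a weighted network.

\emph{Step 2: local functions can be added.}
Fix $t$ and a set $E$ of at most four blocks that includes $b(t)$. Let $\varphi$ be a function of these blocks with $|\varphi|\le1$. We claim that on $\mathcal R$ the function $\mathbf 1_{\{\text{clock}=W_t\}}\,\varphi$ is a signed combination of the functions $q^{|\,\cdot\,\triangle y|}$, $y\in\mathcal P$, with coefficients of modulus at most $e^{Cn}$.

The matrix $Q=(q^{\|s-s'\|})$ is a principal submatrix of the matrix in Lemma \ref{lem:basis} for $m$ neurons. So it is invertible, and the entries of $Q^{-1}$ have modulus at most $(1-q)^{-m}$. Expand $\varphi$ on the neurons of $E$ as in that lemma, with coefficients $\gamma_x$. Give the pattern $W_s\cup x$ the coefficient
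$$
(Q^{-1})_{ts}\,\gamma_x\,q^{-(k-|E|)}.
$$
This combination vanishes at all clock states other than $W_t$. At the clock state $W_t$, every block outside $E$ is valid and contributes a factor $q$, so the combination equals $\varphi$. This proves the claim.

\emph{Step 3: a counter.}
Denote the bits in the first $n$ blocks by $v_1,\dots,v_n$, and those in the last $n$ blocks by $w_1,\dots,w_n$. Write $[v]=\sum_j2^{j-1}v_j$, and define $[w]$ likewise. Each bit has a target value. The target of $v_j$ is $w_j\oplus e_j$, where $e_1=1$ and $e_j=w_{j-1}(1-v_{j-1})$ for $j>1$. The target of $w_j$ is $v_j$. If $[w]<2^n-1$ and the bits $v_1,\dots,v_n$ are set to their targets in turn, then $e_j$ is the carry in the addition of $1$ to $[w]$, and we end with $[v]=[w]+1$.

On $\mathcal R$, let $\chi=1$ if block $b(t)$ is valid and holds its target, $\chi=0$ if it is valid and does not, and $\chi=\frac12$ if it is not valid. Define
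$$
\Psi=\begin{cases}m[w]+\tau(t)+\chi/2&\text{if }b(t)\le n,\\ m([v]-1)+\tau(t)+\chi/2&\text{if }b(t)>n.\end{cases}
$$
For each $t$, the term $\chi$ depends on at most four blocks including $b(t)$, and $[v]$ and $[w]$ are linear in the bits. So $\Psi$ is a combination of $O(n^2)$ functions from Step 2, with coefficients at most $e^{Cn}$. Consequently, for $\delta'=e^{-Cn}$ with $C$ large, some weighted network $Z$ supported on $\mathcal P$ equals $1+\delta'\Psi$ on $\mathcal R$, and $\delta'|\Psi|\le\frac12$ there.

Start with the clock at $W_0$ and $[v]=[w]=0$. We check by induction that in each of the first $2^n-1$ sweeps every clock neuron flips and every block is set to its target. Each of these sweeps then increases $[v]$ and $[w]$ by one.

When a block is updated, $\Psi$ depends on it only through $\chi$. If the block holds its target, either flip would lower $\Psi$ by $\frac14$, so nothing happens. Otherwise the first neuron flips and then the second, each gaining $\frac14$, and the block ends in its other valid state.

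When a clock neuron is updated, its flip leads from $W_t$ to $W_{t+1}$ and increases $\Psi-\chi/2$ by exactly $1$. This is clear within each half of the sweep. In the middle of the sweep it holds because $[v]=[w]+1$ at that moment. At the end it holds because $[w]=[v]$, so that $m([v]-1)+m-1$ is replaced by $m[v]$. Since $\chi/2$ changes by at most $\frac12$, the neuron flips. This completes the induction.

All configurations compared in these updates lie in $\mathcal R$, and the relative gaps in $Z$ are at least $e^{-Cn}$. Lemma \ref{lem:weights} turns $Z$ into a family of at most $Cn^6$ distinct patterns on at most $Cn$ neurons. We put the new neurons, and any idle ones, at the end of the order. They never flip, and the others move as before for $2^n-1$ sweeps. The choice $n=\lfloor cN\rfloor$ proves the theorem.
\end{proof}

\end{document}
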